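\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand\ip[1]{\langle#1\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[How long the quantum law of large numbers lasts]{How long the quantum law of large numbers lasts in $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

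\begin{abstract}
Let $A_1,A_2,\ldots$ be i.i.d.\ uniformly bounded generators of contraction semigroups on the real space $\ell_1$. We find the growing segments $[0,T_n]$ on which $e^{A_1t/n}\ldots e^{A_nt/n}$ obeys the law of large numbers, with the error measured in $\ell_q$. The law holds for all band generators if and only if $T_n=o(n^{2/3})$, for any $1\leq q\leq\infty$. The counterexample is a tridiagonal Markov generator with two values. Without the band assumption the condition becomes $T_n=o(n^{1/2})$ for $q>1$, and $T_n=O(1)$ for $q=1$. For sparse generators we also find the exact order of the worst mean $\ell_1$-error at times $t\geq1$.
\end{abstract}

\maketitle

\section{Introduction}

The composition $W_n(t)=e^{A_1t/n}\ldots e^{A_nt/n}$ of i.i.d.\ random semigroups describes a system whose generator is sampled anew $n$ times during the time $t$. Such compositions occur in random evolutions \cite{Kurtz}, in random quantum dynamics \cite{GOSS}, and in randomized simulation of quantum systems \cite{CHKT,CLLY}. The law of large numbers (LLN) says that $W_n(t)$ is close to $e^{\E At}$.

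Dzhenzher and Sakbaev \cite[Theorem~2.4]{DS24} gave the LLN for uniformly bounded generators on $\ell_p$, $1\leq p\leq2$, with the error measured in $\ell_2$. They conjectured that it can be measured in $\ell_p$. Strong laws were later obtained in uniformly smooth spaces \cite{DS25,DS26}. Komagorov \cite{Kom} proved the strong law in the operator norm for Bochner integrable generators on any Banach space. In these results $t$ runs over a fixed segment.

The dependence on $t$ has been studied for simulation algorithms. For unitary groups and a fixed vector the error is $O(t/\sqrt n)$ \cite{CHKT}. For Lindblad generators, \cite{CLLY} gives the bound $O(t^2/n)$ for the error of $\E W_n(t)$, and the bound $O(t/\sqrt n)$ for the error of $W_n(t)$ in a weighted Hilbert norm. These estimates stop at $t\sim\sqrt n$. The estimates of \cite{CLLY} for longer times assume a spectral gap.

Here we determine how far the segment can be extended for uniformly bounded generators of contraction semigroups on the real space $\ell_1$. This class contains random Markov generators with bounded rates, and it corresponds to the quantum channels that motivate the case $p=1$ in \cite{DS24}. For the whole class, the LLN with the $\ell_2$-error extends exactly to $T_n=o(n^{1/2})$, and the LLN with the $\ell_1$-error extends to no unbounded sequence of segments. For band matrices, which are considered in \cite[\S4]{DS24}, both laws extend exactly to $T_n=o(n^{2/3})$. This needs no spectral gap, and the entries of a generator may have any joint distribution.

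Let us explain the exponent $2/3$ and the origin of the tools. We pass from a Markov chain to its sequence of jumps. This sequence determines the moment of a typical jump only up to $\sqrt t$, and the resulting cancellation reduces the squared error from $t^2/n$ to $t^{3/2}/n$. If the jumps are letters drawn from one distribution, one arrives at counts of a random word as a subsequence of a random text. Janson and Szpankowski \cite[\S4]{JS} found the same order for the relative variance of the linear part of such a count, and proved asymptotic normality for words of length $o(n^{2/5})$; for words of linear length see \cite{JP}. Our second moment estimate resembles those for weakly disordered polymers \cite{AKQ}. The tridiagonal counterexample uses the ratchet effect \cite{Reimann}, in which switching between generators creates a drift that their mean does not have.

The main results (Theorems~\ref{t:main} and~\ref{t:rate}) are stated in \S\ref{s:def}. Their positive parts are proved in \S\ref{s:proof}. In \S\ref{s:free} we prove the lower bound of Theorem~\ref{t:rate} and give a corollary for quantum channels. The counterexamples for Theorem~\ref{t:main} are in \S\ref{s:exam}.

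\section{Formal definitions and notations}
\label{s:def}

All spaces are real unless otherwise stated. We write $\ell_q=\ell_q(Y)$ for a countable set $Y$, and $\delta_y$ for the basis vectors. The entries of an operator are $A_{zy}:=(A\delta_y)(z)$, and $\norm{A}_1$ is its norm in $\Lcal(\ell_1)$. A matrix is \emph{stochastic} if its columns are probability vectors. The letters $c,C$ denote positive absolute constants which may change from line to line.

As in \cite{DS24}, random operators $A\colon\Omega\to\Lcal(\ell_1)$ are only assumed weakly measurable, and $\E A$ is computed entrywise. Independence and equality of distributions refer to the whole arrays of entries. We say that $A$ is
\begin{itemize}
\item a \emph{contractive generator} if $\norm{A}_1\leq\rho$ for some non-random $\rho>0$, and $\norm{e^{At}}_1\leq1$ for all $t\geq0$;
\item a \emph{Markov generator} if, moreover, all $e^{At}$ are stochastic;
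\item \emph{$K$-sparse} if in each column the nonzero off-diagonal entries lie in a non-random set of at most $K$ positions;
\item \emph{$d$-diagonal} if $Y=\{0,1,\ldots\}$ and $A_{zy}=0$ for $\abs{z-y}>d$.
\end{itemize}
Thus a $d$-diagonal (band) operator is $2d$-sparse, and $1$-diagonal means tridiagonal.

For i.i.d.\ copies $A_1,A_2,\ldots$ of $A$ denote
\[
W_n(t):=e^{A_1t/n}\ldots e^{A_nt/n},\qquad \Delta_n(t):=W_n(t)-e^{\E At}.
\]
We say that $A$ \emph{satisfies the LLN in $\ell_q$ on $[0,T_n]$} if for all $x\in\ell_1$ and $\eta>0$
\[
\lim_{n\to\infty}\Pr\Bigl\{\sup_{t\in[0,T_n]}\norm{\Delta_n(t)x}_q>\eta\Bigr\}=0.
\]

\begin{lemma}[on reduction]
\label{l:red}
Let $A$ be a contractive generator with $\norm{A}_1\leq\rho$. There are a stochastic matrix $P$ on a countable set $Y'$, depending measurably on $A$, and a non-random operator $J\colon\ell_1(Y')\to\ell_1(Y)$ such that
\[
AJ=\rho J(P-I),\qquad \norm{Jx}_1\leq\norm{x}_1,\qquad\norm{Jx}_2\leq\sqrt2\norm{x}_2,
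\]
and each $\delta_y$ is the image of a basis vector. If $A$ is $K$-sparse, then each column of $P$ is supported on a non-random set of at most $2K+2$ points.
\end{lemma}

\begin{proof}
Since $\norm{(I+sA)\delta_y}_1\leq1+O(s^2)$ as $s\to+0$, we have $A_{yy}+\sum_{z\neq y}\abs{A_{zy}}\leq0$. Hence $\Phi:=I+A/\rho$ satisfies $\Phi_{yy}\geq0$ and $\sum_z\abs{\Phi_{zy}}\leq1$.

Let $Y':=\{\pm\delta_y:y\in Y\}\cup\{0\}$. Let $P$ move $\pm\delta_y$ to $\pm\sgn(\Phi_{zy})\delta_z$ with probability $\abs{\Phi_{zy}}$, and to the absorbing point $0$ with the remaining probability. Put $Jx:=\sum_{v\in Y'}x(v)v$. Then $JP=\Phi J$, and the other properties are immediate.
\end{proof}

So $\Delta_n(t)J=J\Delta'_n(\rho t)$, where $\Delta'_n$ corresponds to $P-I$. In particular $\norm{\Delta_n(t)}_1\leq2$, and it is enough to check the LLN on basis vectors.

For contractive generators $A,A'$ Duhamel's formula gives $\norm{e^{As}-e^{A's}}_1\leq s\norm{A-A'}_1$. Hence, with the obvious notation,
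\begin{equation}
\label{eq:pert}
\norm{\Delta_n(t)-\Delta'_n(t)}_1\leq2t\sup_\Omega\norm{A-A'}_1 .
\end{equation}
Likewise, for $A=P-I$ the map $t\mapsto\Delta_n(t)\in\Lcal(\ell_1)$ is $4$-Lipschitz.

\begin{theorem}[proved in \S\ref{s:proof} and \S\ref{s:exam}]
\label{t:main}
Let $T_n$ be positive numbers.
\begin{enumerate}
\item[(a)] Let $d\geq1$ and $1\leq q\leq\infty$. All $d$-diagonal contractive generators satisfy the LLN in $\ell_q$ on $[0,T_n]$ if and only if $T_n=o(n^{2/3})$.
\item[(b)] Let $1<q\leq\infty$. All contractive generators satisfy the LLN in $\ell_q$ on $[0,T_n]$ if and only if $T_n=o(n^{1/2})$.
\item[(c)] All contractive generators satisfy the LLN in $\ell_1$ on $[0,T_n]$ if and only if $T_n=O(1)$.
\end{enumerate}
Moreover, if $T_n=o(n^{2/3})$ and a contractive generator is $K$-sparse for some $K$, then almost surely $\sup_{t\leq T_n}\norm{\Delta_n(t)x}_1\to0$ for all $x\in\ell_1$.
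\end{theorem}

All our counterexamples for this theorem are Markov generators. The `if' part of (c) is the conjecture of \cite{DS24} for our class; for Bochner measurable generators it is contained in \cite{Kom}.

\begin{theorem}[proved in \S\ref{s:proof} and \S\ref{s:free}]
\label{t:rate}
Let $K\geq2$, and let $A$ be a $K$-sparse contractive generator with $\norm{A}_1\leq2$. Then for all $n\geq1$, $t\geq1$ and $\norm{x}_1=1$
\[
\E\norm{\Delta_n(t)x}_1\leq C\min\Bigl\{1,\sqrt{Kt^{3/2}/n}\Bigr\}.
\]
For each $K\geq2$ there are such $A$ and $x$ for which the opposite inequality, with $c$ in place of $C$, holds for all $n\geq1$ and $t\geq1$.
\end{theorem}

\section{Proofs of the upper bounds}
\label{s:proof}

By Lemma~\ref{l:red} (on reduction) we may assume in this section that $A=P-I$ for a random stochastic matrix $P$, and that $x=\delta_o$ for some state $o$.

\begin{proof}[Proof of the `if' parts of Theorem~\ref{t:main}(b,c)]
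Put $h:=t/n$. We have $\norm{e^{Ah}-I-Ah}_1\leq2h^2$, and the same holds for $\E A$. Since $\E W_n(t)=(\E e^{Ah})^n$, telescoping gives
\[
\norm{\E W_n(t)-e^{\E At}}_1\leq4t^2/n.
\]

Let $N_1,\ldots,N_n$ be Poisson variables of mean $h$, independent of each other and of the $P_i$. Then $W_n(t)x$ is the average over $N$ of the probability vector $X:=P_1^{N_1}\ldots P_n^{N_n}x$. For fixed $N$, let $X=\sum_{\Lambda\subset\{1,\ldots,n\}}X_\Lambda$ be Hoeffding's orthogonal decomposition in $L^2(\Omega;\ell_2)$ with respect to $P_1,\ldots,P_n$. The term $X_\Lambda$ vanishes unless $N_i\geq1$ for all $i\in\Lambda$. For $\Lambda\neq\varnothing$ this event has probability at most $h$. By the Cauchy--Schwarz inequality,
\[
\E\norm{(W_n(t)-\E W_n(t))x}_2^2=\sum_{\Lambda\neq\varnothing}\E\norm{\E_NX_\Lambda}_2^2\leq h\E\norm{X}_2^2\leq t/n.
\]
Apply Chebyshev's inequality at the points of $\eta\mathbb Z\cap(0,T_n]$, and the Lipschitz bound between them. We get
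\[
\Pr\Bigl\{\sup_{t\leq T_n}\norm{\Delta_n(t)x}_2>5\eta+4T_n^2/n\Bigr\}\leq\frac{T_n^2}{n\eta^3}.
\]
This proves (b) for $q\geq2$. For $1<q<2$ interpolate with $\norm{\Delta_n(t)x}_1\leq2$.

For probability vectors $\mu,\nu$ and a finite set $F$ we have
\[
\norm{\mu-\nu}_1=2\sum_y(\nu(y)-\mu(y))_+\leq2\abs{F}^{1/2}\norm{\mu-\nu}_2+2\nu(Y\setminus F).
\]
The vectors $\nu=e^{\E At}x$, $t\leq T$, form a compact set in $\ell_1$, so one $F$ makes the last term small for all of them. Hence (c) follows from (b).
\end{proof}

Now let each column of $P$ be supported on a non-random set of at most $K$ points. Label the possible moves from each state by letters $a\in\{1,\ldots,K\}$, adding moves of probability zero if necessary. A word $w$ then encodes a path starting at $o$. Sending a path to its endpoint defines a contraction between the $\ell_1$-spaces which intertwines the transition matrices. So we may assume that $Y$ is the set of finite words, $o$ is the empty word, and
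\begin{equation}
\label{eq:tree}
P\delta_w=\sum_{a=1}^Kp_w(a)\delta_{wa}
\end{equation}
for some random probability vectors $p_w$. The idea is that on words the operator $\E P$ is an isometry of a suitable Hilbert space, and the range of $P-\E P$ is orthogonal to the range of $\E P$.

Fix $t>0$ and $n$. Denote
\[
h:=t/n,\qquad s_i:=ih,\qquad\kappa(s):=(1+s)^{-1/2},\qquad\eps^2:=Kh/\kappa(t),
\]
and $\bar p_w:=\E p_w$. For now we assume that $\eps\leq1$ and that, for some $\beta\in(0,1]$,
\begin{equation}
\label{eq:ell}
\bar p_w(a)\geq h^2/\beta^2\quad\text{for all }w,a.
\end{equation}
In particular $h\leq1$. Assumption~\eqref{eq:ell} is removed at the end of the section.

Define $Q(o):=1$ and $Q(wa):=Q(w)\bar p_w(a)$. For each $m$ this is a probability distribution on the words of length $m$. For a function $u$ on words let $u_m$ be its restriction to these words. For $0\leq s\leq t$ put
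\[
\norm{u}_Q^2:=\sum_w\frac{u(w)^2}{Q(w)},\qquad
\abs{u}_s^2:=\sum_{m\geq0}\psi(m-s)^2\norm{u_m}_Q^2,
\]
where $\psi(z):=1+\kappa(t)\abs{z}$. Since $\psi(z+z')\leq\psi(z)\psi(z')$, we have $\abs{u}_s\leq2\abs{u}_{s'}$ for $\abs{s-s'}\leq1$. So these are equivalent Hilbert norms on one space $H$. By the Cauchy--Schwarz inequality, used twice,
\begin{equation}
\label{eq:l1}
\norm{u}_1\leq\sum_m\norm{u_m}_Q\leq C\kappa(t)^{-1/2}\abs{u}_t .
\end{equation}

Denote $V:=\E P$, $B:=P-V$ and
\[
S(s):=e^{(V-I)s}=\sum_{j\geq0}\pi_s(j)V^j,\qquad\pi_s(j):=e^{-s}s^j/j!.
\]
Let $\Ecal\subset H$ consist of those $v$ for which $\sum_av(wa)=0$ for all $w$. This closed subspace contains $\delta_o$ and the range of $B$.

\begin{lemma}[on smoothing]
\label{l:smooth}
Let $0\leq s\leq r\leq t$. For a vector $v\in\Ecal$, and for a piecewise continuous function $v(\cdot)$ with values in $\Ecal$, we have
\begin{align}
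\label{eq:sm1}
\abs{S(r-s)v}_r^2&\leq C\kappa(r-s)\abs{v}_s^2,\\
\label{eq:sm2}
\Bigl|\int_0^rS(r-s)v(s)\,ds\Bigr|_r^2&\leq4\int_0^r\abs{v(s)}_s^2\,ds.
\end{align}
\end{lemma}

\begin{proof}
With respect to $\norm{\cdot}_Q$ the operator $V$ is an isometry, and $(V^*v)(w)=\sum_av(wa)$. So $V^*\Ecal=0$, and the subspaces $V^j\Ecal$ are pairwise orthogonal, as in the Wold decomposition. Also $v_m\in\Ecal$ for $v\in\Ecal$, and $V^jv_m$ is supported on the words of length $m+j$. Therefore the left side of~\eqref{eq:sm1} equals
\[
\sum_{m,j}\psi(m+j-r)^2\pi_{r-s}(j)^2\norm{v_m}_Q^2 .
\]
The distribution $\pi_{r-s}$ has mean and variance $r-s\leq t$, so
\begin{equation}
\label{eq:weight}
\sum_j\psi(m+j-r)^2\pi_{r-s}(j)\leq4\psi(m-s)^2.
\end{equation}
Together with $\max_j\pi_{r-s}(j)\leq C\kappa(r-s)$ this gives~\eqref{eq:sm1}.

Similarly, the left side of~\eqref{eq:sm2} equals
\[
\sum_{m,j}\psi(m+j-r)^2\Bigl\|\int_0^r\pi_{r-s}(j)v_m(s)\,ds\Bigr\|_Q^2 .
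\]
Since $\int_0^r\pi_{r-s}(j)\,ds\leq1$, the squared norm here is at most $\int_0^r\pi_{r-s}(j)\norm{v_m(s)}_Q^2\,ds$. Now apply~\eqref{eq:weight}.
\end{proof}

We estimate distributions for a fixed $n$, so we may renumber the factors so that $A_1$ acts first. Put $u(0):=\delta_o$ and
\[
u(s):=e^{A_i(s-s_{i-1})}u(s_{i-1})\quad\text{for }s\in I_i:=(s_{i-1},s_i].
\]
Then $\Delta_n(t)\delta_o=u(t)-S(t)\delta_o$. Let $\E_i$ be the conditional expectation given $A_1,\ldots,A_i$. Denote $U_i:=\abs{u(s_i)}_{s_i}$, and for $s\in I_i$ define the following elements of $\Ecal$:
\[
b(s):=\E_{i-1}B_iu(s),\qquad g(s):=B_iu(s)-b(s).
\]

\begin{lemma}[on one step]
\label{l:step}
For $s\in I_i$ we have
\[
\abs{b(s)}_s\leq CKhU_{i-1},\quad
\E_{i-1}\abs{g(s)}_s^2\leq CKU_{i-1}^2,\quad
h\abs{g(s)}_s\leq C\beta U_{i-1}.
\]
\end{lemma}

\begin{proof}
Put
\[
\chi_w:=\sum_a\frac{(p_w(a)-\bar p_w(a))^2}{\bar p_w(a)}=\sum_a\frac{p_w(a)^2}{\bar p_w(a)}-1.
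\]
Then $\E\chi_w\leq K$ because $p_w(a)^2\leq p_w(a)$, and $\chi_w\leq\beta^2/h^2$ by~\eqref{eq:ell}. We have $\norm{Bv}_Q^2=\sum_w\chi_wv(w)^2/Q(w)$, and appending a letter changes the weight $\psi$ by a factor of at most $2$. Hence, for non-random $v$ and random $v'$,
\[
h\abs{Bv}_s\leq2\beta\abs{v}_s,\qquad\E\abs{Bv}_s^2\leq4K\abs{v}_s^2,\qquad\abs{\E Bv'}_s^2\leq4K\E\abs{v'}_s^2 .
\]
The last estimate follows from the Cauchy--Schwarz inequality in each coordinate.

Thus $hA_i=h(V-I+B_i)$ has norm at most $5$ with respect to $\abs{\cdot}_s$. So $\abs{u(s)}_s\leq CU_{i-1}$, which gives the third assertion. Take $v:=u(s_{i-1})$ and $v':=u(s)-v$. Then $\abs{v'}_s\leq e^5h\abs{A_iv}_s$, so
\[
\E_{i-1}\abs{v'}_s^2\leq CKh^2U_{i-1}^2.
\]
The first assertion follows since $b(s)=\E_{i-1}B_iv'$. The second follows since $\abs{B_iu(s)}_s\leq\abs{B_iv}_s+2h^{-1}\abs{v'}_s$.
\end{proof}

Fix $1\leq k\leq n$ and put $r:=s_k$. By Duhamel's formula,
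\begin{equation}
\label{eq:duh}
u(r)-S(r)\delta_o=R+\sum_{i=1}^kd_i,
\end{equation}
where
\[
R:=\int_0^rS(r-s)b(s)\,ds,\qquad d_i:=\int_{I_i}S(r-s)g(s)\,ds.
\]
The $d_i$ are martingale differences. Lemmas~\ref{l:smooth} and~\ref{l:step}, with the inequality $Kh\leq\kappa(t)\leq\kappa(r-s_i)$, give
\begin{equation}
\label{eq:three}
\begin{aligned}
\abs{R}_r^2&\leq CK^2h^3\sum_{i\leq k}U_{i-1}^2\leq CKh^2\sum_{i\leq k}\kappa(r-s_i)U_{i-1}^2,\\
\E_{i-1}\abs{d_i}_r^2&\leq CKh^2\kappa(r-s_i)U_{i-1}^2,\\
\abs{d_i}_r^2&\leq C\beta^2\kappa(r-s_i)U_{i-1}^2 .
\end{aligned}
\end{equation}
Since $h\leq1$, we also have
\begin{equation}
\label{eq:conv}
h\sum_{i\leq k}\kappa(r-s_i)\kappa(s_{i-1})\leq\int_0^r\frac{ds}{\sqrt{s(r-s)}}<4.
\end{equation}

\begin{lemma}[on the second moment]
\label{l:second}
There is an absolute constant $\eps_0\in(0,1)$ such that~\eqref{eq:ell} and $\eps\leq\eps_0$ imply $\E\abs{u(t)-S(t)\delta_o}_t^2\leq CKh$.
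\end{lemma}

\begin{proof}
By~\eqref{eq:sm1} we have $\abs{S(r)\delta_o}_r^2\leq C_0\kappa(r)$ for an absolute $C_0\geq1$. Suppose that $\E U_i^2\leq4C_0\kappa(s_i)$ for all $i<k$; this is true for $k=1$. Then~\eqref{eq:duh}--\eqref{eq:conv} and the orthogonality of martingale differences give
\[
\E\abs{u(r)-S(r)\delta_o}_r^2\leq C_1Kh\leq C_1\eps^2\kappa(r)
\]
with an absolute $C_1$. If $C_1\eps_0^2\leq C_0$, then $\E U_k^2\leq4C_0\kappa(s_k)$. So the induction continues up to $k=n$.
\end{proof}

Chebyshev's inequality is too weak for the supremum over a segment of length close to $n^{2/3}$. We need the following lemma. Its proof uses a self-normalized quadratic form, an idea taken from \cite{DHK}.

\begin{lemma}[on martingales]
\label{l:mart}
Let $\eta,b\in(0,1]$ and $\sigma>0$. Let $D_1,\ldots,D_k$ be martingale differences in a Hilbert space such that almost surely
\[
\abs{D_i}\leq b,\qquad\sum_i\E_{i-1}\abs{D_i}^2\leq\eta^2/4,\qquad\sum_i\E_{i-1}\abs{D_i}^4\leq\sigma^2.
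\]
Suppose that $\E_{i-1}\ip{f,D_i}^2\leq\ip{\Sigma_if,f}$ for all $f$, where $\Sigma_i\geq0$ are non-random operators with $\sum_i\Sigma_i\leq\sigma^2I$. If $\theta\geq1$ and $4\theta^2e^{3\theta b}\sigma^2\leq1$, then
\[
\Pr\{\abs{D_1+\ldots+D_k}>\eta\}\leq e^{1-\theta\eta^2/4}.
\]
\end{lemma}

\begin{proof}
Let $M_i:=D_1+\ldots+D_i$. Stop this martingale when its norm first exceeds $\eta$; the assumptions are preserved. Put $\Gamma_i:=(I+\sigma^{-2}\sum_{j\leq i}\Sigma_j)^{-1}$. Then $I/2\leq\Gamma_i\leq I$ and
\[
\Gamma_{i-1}-\Gamma_i=\Gamma_i\bigl(\sigma^{-2}\Sigma_i+\sigma^{-4}\Sigma_i\Gamma_{i-1}\Sigma_i\bigr)\Gamma_i\geq\sigma^{-2}\Gamma_i\Sigma_i\Gamma_i .
\]
Denote $X_i:=\ip{\Gamma_iM_i,M_i}$, $a_i:=\ip{\Sigma_i\Gamma_iM_{i-1},\Gamma_iM_{i-1}}$ and
\[
Z_i:=2\ip{\Gamma_iM_{i-1},D_i}+\abs{D_i}^2-\E_{i-1}\abs{D_i}^2 .
\]
Then
\[
X_i-X_{i-1}\leq-\sigma^{-2}a_i+Z_i+\E_{i-1}\abs{D_i}^2.
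\]
We have $\E_{i-1}Z_i=0$, $\abs{Z_i}\leq3b$ and $\E_{i-1}Z_i^2\leq8a_i+2\E_{i-1}\abs{D_i}^4$. Since $e^z\leq1+z+z^2e^{\abs z}/2$,
\[
\ln\E_{i-1}e^{\theta Z_i}\leq\theta^2e^{3\theta b}\bigl(4a_i+\E_{i-1}\abs{D_i}^4\bigr)\leq\sigma^{-2}\bigl(\theta a_i+\E_{i-1}\abs{D_i}^4\bigr).
\]
Hence
\[
\exp\Bigl(\theta X_i-\sum_{j\leq i}\E_{j-1}\bigl(\theta\abs{D_j}^2+\sigma^{-2}\abs{D_j}^4\bigr)\Bigr)
\]
is a supermartingale, and $\E e^{\theta X_k}\leq e^{1+\theta\eta^2/4}$. If the martingale was stopped, then $X_k>\eta^2/2$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[on tails]
\label{l:tail}
For any $K$ and $\eta\in(0,1)$ there are $\beta,\eps_1\in(0,1)$ and $n_0$ such that~\eqref{eq:ell}, $\eps\leq\eps_1$ and $n\geq n_0$ imply
\[
\Pr\{\norm{u(t)-S(t)\delta_o}_1>C\eta\}\leq3n^{-4}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_k$ be the event that
\[
\abs{u(s_j)-S(s_j)\delta_o}_{s_j}\leq\eta\sqrt{\kappa(s_j)}\quad\text{for all }j\leq k.
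\]
Then $\Omega_0=\Omega$, and $U_i^2\leq C\kappa(s_i)$ on $\Omega_i$. By~\eqref{eq:l1} it is enough to prove that $\Pr(\Omega_{k-1}\setminus\Omega_k)\leq3n^{-5}$ for each $k\leq n$.

Fix $k$ and $r=s_k$. We check the assumptions of Lemma~\ref{l:mart} in the norm $\abs{\cdot}_r$ for
\[
D_i:=\mathbf 1_{\Omega_{i-1}}d_i/\sqrt{\kappa(r)}.
\]
The numbers $\gamma_i:=\kappa(r-s_i)\kappa(s_{i-1})/\kappa(r)$ satisfy
\[
\gamma_i^2\leq\frac1{1+r-s_i}+\frac1{1+s_{i-1}}\leq2.
\]
So~\eqref{eq:three} and~\eqref{eq:conv} give $\abs{D_i}_r\leq C\beta=:b$ and
\[
\sum_i\E_{i-1}\abs{D_i}_r^2\leq C\eps^2,\qquad
\sum_i\E_{i-1}\abs{D_i}_r^4\leq CKh^2\sum_i\gamma_i^2\leq CKh\ln(2+t).
\]

Let $L_s$ be $S(r-s)$ regarded as an operator from $(\Ecal,\abs{\cdot}_s)$ to $(H,\abs{\cdot}_r)$. The estimates dual to~\eqref{eq:sm1} and~\eqref{eq:sm2} are
\begin{equation}
\label{eq:dual}
\abs{L_s^*f}_s^2\leq C\kappa(r-s)\abs{f}_r^2,\qquad\int_0^r\abs{L_s^*f}_s^2\,ds\leq4\abs{f}_r^2 .
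\end{equation}
Since $\ip{f,d_i}_r=\int_{I_i}\ip{L_s^*f,g(s)}_s\,ds$, Lemma~\ref{l:step} (on one step) gives
\[
\E_{i-1}\ip{f,D_i}_r^2\leq\frac{CKh}{\kappa(r)}\int_{I_i}\kappa(s)\abs{L_s^*f}_s^2\,ds=:\ip{\Sigma_if,f}_r .
\]
Put $s_*:=\min\{r/2,\sqrt r\}$. Use the first estimate in~\eqref{eq:dual} for $s\leq s_*$, and the second for $s>s_*$. We obtain
\[
\Bigl\|\sum_i\Sigma_i\Bigr\|\leq CKh\Bigl(\sqrt{s_*}+\frac{\kappa(s_*)}{\kappa(r)}\Bigr)\leq CKh(1+t)^{1/4}.
\]
The inequality $\eps\leq1$ implies $t\leq n^{2/3}$. Hence we may take $\sigma^2:=CKn^{-1/6}$.

Put $\theta:=80\eta^{-2}\ln n$. Choose $\beta=c\eta^2$ so small that $b\leq1$ and $e^{3\theta b}\leq n^{1/12}$. Then $4\theta^2e^{3\theta b}\sigma^2\leq1$ for $n\geq n_0(K,\eta)$. For small $\eps_1$, Lemma~\ref{l:mart} with $\eta/2$ in place of $\eta$ gives
\[
\Pr\{\abs{D_1+\ldots+D_k}_r>\eta/2\}\leq en^{-5}.
\]
On $\Omega_{k-1}$ we have $\sum_id_i=\sqrt{\kappa(r)}\sum_iD_i$. There also $\abs{R}_r^2\leq C\eps^2\kappa(r)\leq\eta^2\kappa(r)/4$, by~\eqref{eq:three} and~\eqref{eq:conv}. Now~\eqref{eq:duh} gives the required bound.
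\end{proof}

\begin{proof}[Proof of the remaining positive parts of Theorems~\ref{t:main} and~\ref{t:rate}]
Let $P$ be any matrix of the form~\eqref{eq:tree}, and let $\eps^2\leq\beta\leq1$. Put $\alpha:=Kh^2/\beta^2$. Then $\alpha(1+t)\leq\eps^4/\beta^2\leq1$. The probability vectors $(1-\alpha)p_w+\alpha/K$ satisfy~\eqref{eq:ell}. By~\eqref{eq:pert}, passing to them changes $\Delta_n(t)$ by at most $4\alpha t\leq4\eps^4/\beta^2$.

Take $\beta=1$. If $\eps\leq\eps_0$, then~\eqref{eq:l1} and Lemma~\ref{l:second} (on the second moment) give
\begin{equation}
\label{eq:upper}
\E\norm{\Delta_n(t)\delta_o}_1\leq C\eps .
\end{equation}
For $\eps>\eps_0$ this holds since $\norm{\Delta_n(t)}_1\leq2$. Lemma~\ref{l:red} with $\rho=2$ replaces $K,t$ by $2K+2,2t$. So~\eqref{eq:upper} gives the upper bound of Theorem~\ref{t:rate} for basis vectors, and the triangle inequality extends it to all $x$.

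Now let $T_n=o(n^{2/3})$, so that $\eps\to0$ uniformly for $t\leq T_n$. Fix $\eta\in(0,1)$ and take $\beta$ from Lemma~\ref{l:tail} (on tails). For large $n$ and each $t\in(0,T_n]$, the original generator satisfies
\[
\Pr\{\norm{\Delta_n(t)\delta_o}_1>C\eta\}\leq3n^{-4}.
\]
For large $n$ the set $\eta\mathbb Z\cap(0,T_n]$ has at most $n$ points. So the Lipschitz bound gives
\[
\Pr\Bigl\{\sup_{t\leq T_n}\norm{\Delta_n(t)\delta_o}_1>(C+4)\eta\Bigr\}\leq3n^{-3}.
\]
By the Borel--Cantelli lemma the supremum tends to zero almost surely. There are countably many basis vectors, so the `moreover' part of Theorem~\ref{t:main} follows. It implies the `if' part of (a), because $\norm{\cdot}_q\leq\norm{\cdot}_1$.
\end{proof}

\section{Free generators}
\label{s:free}

In this section $p_w=p$ in~\eqref{eq:tree} does not depend on $w$. We keep the notation of \S\ref{s:proof}, and write $p^{(i)}$ for the copy of $p$ that defines $A_i$.

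Let $\tau_1\leq\ldots\leq\tau_m$ be $m$ independent uniform points of $\{1,\ldots,n\}$, arranged in order. Define the random distribution
\[
\mu_m:=\E_\tau\, p^{(\tau_1)}\otimes\ldots\otimes p^{(\tau_m)}
\]
on the words of length $m$. Expanding the exponentials, we get $u_m(t)=\pi_t(m)\mu_m$. Hence
\begin{equation}
\label{eq:levels}
\norm{\Delta_n(t)\delta_o}_1=\sum_m\pi_t(m)\norm{\mu_m-\bar p^{\otimes m}}_1 .
\end{equation}

\begin{lemma}[on monotonicity]
\label{l:mono}
The quantity~\eqref{eq:levels} is non-decreasing in $t$.
\end{lemma}

\begin{proof}
Deleting the letter in a uniformly chosen position maps $\mu_{m+1}$ to $\mu_m$, and $\bar p^{\otimes(m+1)}$ to $\bar p^{\otimes m}$. So the norms in~\eqref{eq:levels} do not decrease with $m$. The Poisson distribution is stochastically increasing in $t$.
\end{proof}

\begin{corollary}
\label{c:alg}
Let $\Phi_1,\ldots,\Phi_K$ be elements of norm at most $1$ in a unital Banach algebra. Let $A=\sum_ap(a)\Phi_a-I$ for a random probability vector $p$. Then for $T\geq1$
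\[
\E\sup_{t\leq T}\norm{W_n(t)-e^{\E At}}\leq C\sqrt{KT^{3/2}/n}.
\]
\end{corollary}

\begin{proof}
The map $\delta_{a_1\ldots a_m}\mapsto\Phi_{a_m}\ldots\Phi_{a_1}$ extends to a contraction from $\ell_1$ to the algebra. It sends $\Delta_n(t)\delta_o$ to the difference in question. Apply Lemma~\ref{l:mono} and~\eqref{eq:upper}.
\end{proof}

For quantum channels $\Phi_a$ this bounds the error of a single realization in the diamond norm, with no dependence on the dimension.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:rate}]
Let $\xi$ be uniform on $\{1,\ldots,K\}$, and let $A\delta_w:=\delta_{w\xi}-\delta_w$ and $x:=\delta_o$. This is a $K$-sparse Markov generator of norm $2$. For $t\geq1$ the number $\eps^2$ lies between $Kt^{3/2}/n$ and $\sqrt2Kt^{3/2}/n$.

First let $\eps\leq\eps_0$. Then $n\geq Kt^{3/2}$, and~\eqref{eq:ell} holds with $\beta=1$. Let $w$ be a uniform word of length $m$, independent of $\xi_1,\ldots,\xi_n$, and put $Z_m:=K^m\mu_m(w)-1$. By~\eqref{eq:levels} and Lemma~\ref{l:second},
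\[
\E\norm{\Delta_n(t)\delta_o}_1=\sum_m\pi_t(m)\norm{Z_m}_{L^1},\qquad\sum_m\pi_t(m)^2\norm{Z_m}_{L^2}^2\leq CKh .
\]
There are at least $\sqrt t/2$ integers $m\in[t,t+\sqrt t]$, and $\pi_t(m)\geq c/\sqrt t$ for each of them. So at least half of them satisfy $\norm{Z_m}_{L^2}\leq C\eps$. It is enough to prove that $\norm{Z_m}_{L^1}\geq c\eps$ for these $m$.

Put $l:=2n/\sqrt m\geq K$. For $1\leq j\leq m$ let $\Lambda_j$ be the set of $i\in\{1,\ldots,n\}$ with $\abs{i-nj/(m+1)}\leq l$. The $j$-th order statistic of $m$ uniform points of $[0,1]$ has mean $j/(m+1)$ and variance at most $1/(4m)$. Hence $\Pr\{\tau_j\in\Lambda_j\}\geq3/4$. Define
\[
F:=\sum_{j=1}^mF_j,\qquad F_j:=\sum_{i\in\Lambda_j}\bigl(K\mathbf 1\{\xi_i=w_j\}-1\bigr).
\]
Since $\E F=0$, the number $\E Z_mF$ is the mean of $F$ after the substitution $w_j=\xi_{\tau_j}$. Thus
\[
\E Z_mF=(K-1)\sum_j\Pr\{\tau_j\in\Lambda_j\}\geq3Km/8 .
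\]
Given $w$, the variable $F_j$ is a sum of at most $3l$ independent centered terms, with second moments at most $K$ and fourth moments at most $K^3$. So $\E F_j^4\leq CK^2l^2$. Given $\xi_1,\ldots,\xi_n$, the variables $F_j$ are independent and centered. So $\E F^4\leq3m^2\max_j\E F_j^4\leq C(mKl)^2$. By H\"older's inequality,
\[
\norm{Z_m}_{L^1}^{1/2}\norm{Z_m}_{L^2}^{1/2}\geq\norm{Z_m}_{L^{4/3}}\geq\frac{\E Z_mF}{\norm{F}_{L^4}}\geq c\sqrt{Km/l}\geq c\eps .
\]
Hence $\norm{Z_m}_{L^1}\geq c\eps$.

Now let $\eps>\eps_0$. If $\eps$ takes the value $\eps_0$ at some time in $[1,t]$, use the case above and Lemma~\ref{l:mono}. Otherwise $n/K\leq\sqrt2/\eps_0^2$. A given letter is absent from $\xi_1,\ldots,\xi_n$ with probability $(1-1/K)^n\geq4^{-n/K}\geq c$. So $\norm{Z_1}_{L^1}\geq c$, and the mean error at time $1$ is at least $c$. Apply Lemma~\ref{l:mono} again.
\end{proof}

\section{Examples for longer segments}
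\label{s:exam}

Here we prove the `only if' parts of Theorem~\ref{t:main}. Replacing $A$ by $\lambda A$ replaces $\Delta_n(t)$ by $\Delta_n(\lambda t)$. If $T_n\neq o(n^\gamma)$, then $T_n/n^\gamma$ is bounded away from zero along a subsequence. Also $\norm{\cdot}_q\geq\norm{\cdot}_\infty$. So for (a) and (b) it is enough to find a generator for which, for all large $n$, the $\ell_\infty$-error at some time $t\leq Cn^\gamma$ is at least $c$ with probability at least $c$. Here $\gamma=2/3$ and $\gamma=1/2$ respectively.

\begin{example}[for Theorem~\ref{t:main}(a)]
\label{ex:tri}
Let $\xi$ be uniform on $\{-1,1\}$. For $y\in\{0,1,\ldots\}$ put $r_y:=1/y$ if $y\in\{2,4,8,\ldots\}$, and $r_y:=1$ otherwise. Let $A$ generate the chain with the following rates:
\[
y\to y+1:\quad r_y+\xi\mathbf 1\{y\text{ is odd}\},\qquad\qquad y\to y-1:\quad r_y\quad(y\geq1).
\]
This is a tridiagonal Markov generator with two values. We show that for each large $n$ there is $t\leq Cn^{2/3}$ such that
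\begin{equation}
\label{eq:fail}
\Pr\{\norm{\Delta_n(t)\delta_0}_\infty\geq1/2000\}\geq1/2 .
\end{equation}
The idea is that switching creates a drift of order $t/n$ towards the origin. The slow states $2,4,8,\ldots$ make this drift visible in a single coordinate.

Put $R:=10^8$, and choose a power of two $L$ with $R\leq L^3/n<8R$.

First consider the chain generated by $\E A$ and started at $0$. Its jumps form a reflected simple random walk. The mean time to reach $2L$ is
\[
\sum_{y<2L}\sum_{z\leq y}\frac1{r_z}\leq12L^2.
\]
The chain jumps from $L$ to $L+1$ at rate $1/L$, and then reaches $2L$ before returning to $L$ with probability $1/L$. So the total time spent at $L$ before reaching $2L$ is exponential with mean $L^2$. Hence, with probability at least $e^{-1}-0.12>1/5$, the chain spends time at least $L^2$ at $L$ during $[0,100L^2]$. At least $L^2/2$ of this time lies in $[L^2/2,100L^2]$. Averaging over this segment, we find $t$ such that
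\begin{equation}
\label{eq:trap}
L^2/2\leq t\leq100L^2\qquad\text{and}\qquad(e^{\E At}\delta_0)(L)\geq10^{-3}.
\end{equation}
Then $t\leq Cn^{2/3}$. The step $h:=t/n$ satisfies $R/2\leq hL\leq800R$, so $h\to0$.

Now consider $W_n(t)$. For a function $f$ write $g(y):=f(y+1)-f(y)$ and $g(-1):=0$. The adjoint of $A$ is $G+\xi D$, where
\[
Gf(y):=r_y\bigl(g(y)-g(y-1)\bigr),\qquad Df(y):=\mathbf 1\{y\text{ is odd}\}\,g(y).
\]
We have $D^2=-D$, so $\E(G+\xi D)^2=G^2-D$. For any $f$ with bounded increments, Taylor's formula gives, uniformly in $y$,
\begin{equation}
\label{eq:taylor}
\E e^{(G+\xi D)h}f=f+h\Bigl(G-\frac h2D\Bigr)f+\frac{h^2}2G^2f+O\bigl(h^3\norm{g}_\infty\bigr).
\end{equation}
Define $f$ by $f(0):=0$,
\[
\Bigl(1-\frac h2\mathbf 1\{y\text{ is odd}\}\Bigr)g(y)-g(y-1)=h^2\quad\text{for }0\leq y\leq L,
\]
and $g(y):=g(L)$ for $y>L$. Then $f\geq0$, and $(G-\frac h2D)f\leq h^2$ everywhere. For $y\leq L$ we have
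\[
h^2(y+1)\leq g(y)\leq h^2(y+1)(1-h/2)^{-y}\leq Ch,
\]
since $hL$ is bounded. The recursion now gives $\norm{Gf}_\infty\leq Ch^2$, and so $\norm{G^2f}_\infty\leq Ch^2$. Hence for large $n$ the right side of~\eqref{eq:taylor} is at most $f+2h^3$. The operator $\E e^{(G+\xi D)h}$ is positive and preserves constants. Applying it $n$ times, we get
\[
\E\ip{f,W_n(t)\delta_0}\leq2nh^3=2th^2\leq200(hL)^2 .
\]

On the other hand, $g$ is non-decreasing, and $g(y)-g(y-1)\geq\frac h2g(y)\geq h^3y/2$ for odd $y\leq L$. So $g(y)\geq h^3y^2/8$ for $y\leq L$, and $f(L)\geq(hL)^3/30$ for large $n$. Therefore
\[
\E(W_n(t)\delta_0)(L)\leq\frac{6000}{hL}\leq\frac{12000}{R}<\frac1{4000}.
\]
By Markov's inequality, $(W_n(t)\delta_0)(L)\leq1/2000$ with probability at least $1/2$. Together with~\eqref{eq:trap} this gives~\eqref{eq:fail}.
\end{example}

\begin{example}[for Theorem~\ref{t:main}(b)]
\label{ex:sqrt}
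Let $\xi$ be uniform on $[0,1)$, and take integers $K_m\geq2^{m+2}$ for $m\geq1$. The states are $o$, an absorbing state $*$, and the pairs $(m,k)$ with $0\leq k<K_m$. Let $A:=P-I$, where $P$ is the matrix of the map
\[
o\mapsto(1,\lfloor K_1\xi\rfloor),\qquad
(m,k)\mapsto\begin{cases}*&\text{if }k=\lfloor K_m\xi\rfloor,\\(m+1,\lfloor K_{m+1}\xi\rfloor)&\text{otherwise.}\end{cases}
\]
The chain generated by $\E A$ uses a fresh $\xi$ at each jump. So for all $t$
\[
(e^{\E At}\delta_o)(*)\leq\sum_m1/K_m\leq1/4.
\]
But $P^2\delta_y=\delta_*$ for every $y$, so two jumps within one factor of $W_n(t)$ lead to $*$. For $t=2\sqrt n$ and $h=t/n$ we get
\[
(W_n(t)\delta_o)(*)\geq1-\bigl(e^{-h}(1+h)\bigr)^n\xrightarrow[n\to\infty]{}1-e^{-2}.
\]
Thus $\norm{\Delta_n(2\sqrt n)\delta_o}_\infty\geq1/2$ for all large $n$ and all outcomes.
\end{example}

\begin{example}[for Theorem~\ref{t:main}(c)]
Let $T_n$ be unbounded. Choose $n_1<n_2<\ldots$ with $T_{n_j}\geq j$. Take the generator of Example~\ref{ex:sqrt} with $K_m:=2^{m+2}n_{2m}$, and let $n=n_j$ and $t=j$.

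The distribution $\nu:=e^{\E At}\delta_o$ gives mass at least $3/4-o(1)$ to the states $(m,k)$ with $m\geq j/2$. Each of them has mass at most $\pi_t(m)/K_m\leq\pi_t(m)/(8n)$. For each $m$, the vector $W_n(t)\delta_o$ is nonzero on at most $n$ states $(m,k)$, since $k$ must be one of the numbers $\lfloor K_m\xi_i\rfloor$. So $\nu$ has mass at least $5/8-o(1)$ outside the support of $W_n(t)\delta_o$. Hence $\norm{\Delta_{n_j}(j)\delta_o}_1\geq1/2$ for all large $j$ and all outcomes.
\end{example}

This completes the proof of Theorem~\ref{t:main}. The last example shows why we assume contractivity and real scalars.

\begin{example}
Let $A=\xi I$ with $\xi$ uniform on $\{0,2\}$. Then
\[
\Delta_n(\ln n)=n\Bigl(\exp\Bigl(\frac{\ln n}n\sum_{i=1}^n(\xi_i-1)\Bigr)-1\Bigr)I,
\]
and its norm tends to infinity in probability by the central limit theorem. So without contractivity even diagonal generators force $T_n=o(\ln n)$.

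On the complex space $\ell_1$, let $A=i\xi I$ with $\xi$ uniform on $\{-1,1\}$. This diagonal operator generates isometries, and $\E A=0$. But $W_n(\sqrt n)=\exp(in^{-1/2}\sum_j\xi_j)I$ does not tend to $I$ in probability. So Theorem~\ref{t:main}(a) is false for complex scalars.
\end{example}

\begin{thebibliography}{99}

\bibitem{AKQ} T. Alberts, K. Khanin, J. Quastel, \emph{The intermediate disorder regime for directed polymers in dimension $1+1$}, Ann. Probab. \textbf{42} (2014), 1212--1256.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng, J. A. Tropp, \emph{Concentration for random product formulas}, arXiv:2008.11751.

\bibitem{CLLY} H. Chen, B. Li, J. Lu, L. Ying, \emph{A randomized method for simulating Lindblad equations and thermal state preparation}, arXiv:2407.06594.

\bibitem{DHK} V. Dani, T. P. Hayes, S. M. Kakade, \emph{Stochastic linear optimization under bandit feedback}, Proceedings of COLT, 2008.

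\bibitem{DS24} S. Dzhenzher, V. Sakbaev, \emph{Quantum law of large numbers for Banach spaces}, arXiv preprint, October 2024.

\bibitem{DS25} S. V. Dzhenzher, V. Zh. Sakbaev, \emph{The Strong Law of Large Numbers for random semigroups on uniformly smooth Banach spaces}, Adv. Oper. Theory \textbf{11}, article 4, doi:10.1007/s43036-025-00481-7.

\bibitem{DS26} S. V. Dzhenzher, V. Zh. Sakbaev, \emph{The Strong Law of Large Numbers for random semigroups with unbounded generators on uniformly smooth Banach spaces}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. (2026), doi:10.1142/S0219025726500049.

\bibitem{GOSS} J. E. Gough, Yu. N. Orlov, V. Zh. Sakbaev, O. G. Smolyanov, \emph{Law of large numbers for random quantum dynamical semigroups}, arXiv:2203.02266.

\bibitem{JS} S. Janson, W. Szpankowski, \emph{Hidden words statistics for large patterns}, arXiv:2003.09584.

\bibitem{JP} R. Jeong, F. Pernice, \emph{The random subsequence model and uniform codes for the deletion channel}, arXiv:2604.07234.

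\bibitem{Kom} A. E. Komagorov, \emph{Strong law of large numbers for random semigroups in norm topology}, arXiv:2610.41346.

\bibitem{Kurtz} T. G. Kurtz, \emph{A random Trotter product formula}, Proc. Amer. Math. Soc. \textbf{35} (1972), 147--154.

\bibitem{Reimann} P. Reimann, \emph{Brownian motors: noisy transport far from equilibrium}, Phys. Rep. \textbf{361} (2002), 57--265.

\end{thebibliography}

\end{document}
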